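# The Critical Degree of Bayes–Sard Cubature

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how much polynomial exactness a Bayes–Sard cubature rule can afford. For a Sobolev kernel of order $\alpha$ and a fixed degree $m$, the method is known to attain the optimal rate $n^{-\alpha/d}$ on $n$ quasi-uniform nodes in $\mathbb R^d$. We let $m$ grow with $n$, assuming an integration density bounded above and away from zero. For well-separated nodes in a convex polytope, the critical degree has order $(n^{1/d}\log n)^{1/2}$. Below a small multiple of it the optimal rate persists, and above a large multiple the worst-case error of every exact rule tends to infinity. For the uniform distribution on the cube and the midpoint grid with $N^d$ nodes, the optimal rate holds if and only if
$$m^2/N\le \log N+\log\log N+2\log\log\log N+O(1).$$
A curved boundary can change the exponent. For $d\ge2$, well-separated nodes in a convex domain never support a degree beyond order $n^{(2d-1)/(2d^2)}$, and we construct nodes that attain this order for the uniform distribution on the ball.

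## 1 Introduction

Our subject is the estimation of $I(f^\dagger)=\int_D f^\dagger\,\mathrm d\nu$ from the values of $f^\dagger$ on a set $X$ of $n$ nodes in $D\subset\mathbb R^d$. *Bayesian cubature* models the integrand as a Gaussian process and reports a posterior distribution for the integral; see [14] for a survey. The *Bayes–Sard cubature* (BSC) of Karvonen, Oates and Särkkä [11] adds a parametric mean with a flat prior. If the mean ranges over the space $\Pi_m$ of polynomials of total degree at most $m$, the resulting rule is exact on $\Pi_m$.

For Sobolev kernels, [11, Thm. 2.12] shows that BSC has the optimal rate $n^{-\alpha/d}$, a result whose non-probabilistic form is due to Bezhaev [2]. There $m$ is fixed, as it is in the later stability theory of Glaubitz and Reeger [8]. However, the polynomial part is what makes BSC robust, and the link to classical rules in [11] is made when its dimension equals $n$. It is therefore natural to ask how far the convergence theorem extends when $m$ grows.

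The closest earlier work is univariate and concerns stability. Wilson [22] showed that non-negative rules on $N$ equispaced nodes exist only up to degree of order $\sqrt N$; see also [10]. Coppersmith and Rivlin [3] proved that polynomials bounded by one on these nodes can reach size $\exp(\Theta(m^2/N))$, and Rakhmanov [18] showed that the growth occurs near the endpoints. This growth underlies the impossibility theorem of Platte, Trefethen and Kuijlaars [17] for stable approximation of analytic functions. That theorem has been extended to other univariate nodes by Adcock, Platte and Shadrin [1] and to equispaced quadrature by Horning and Trefethen [9]. These results place the limit of stability at $m\asymp\sqrt N$. They do not locate the loss of the Sobolev rate, which turns out to happen later.

Our contributions are:

1. an error bound, explicit in $m$, for scattered nodes in a Lipschitz domain;
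2. a matching lower bound for all well-separated nodes in a convex polytope, and for Cartesian grids in any convex domain;
3. the exact order of the posterior variance through the transition, for the midpoint grid;
4. the largest order of degree that well-separated nodes in a convex domain can support, with a construction in the ball that attains it.

The lower bounds apply to every rule that is exact on $\Pi_m$, so no other choice of exact weights avoids them.

## 2 Methods

This section states the general results. Proofs not given here are in the supplementary material.

### 2.1 The Bayes–Sard Variance

Throughout, we use the assumptions of [11, Thm. 2.12]:

- $D$ is bounded and open, has a Lipschitz boundary and satisfies an interior cone condition;
- the reproducing kernel Hilbert space of the kernel $k$, with norm $\|\cdot\|_k$, is norm-equivalent to $H^\alpha(D)$ for some real $\alpha>d/2$;
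- the distribution $\nu$ has a bounded density.

**Definition 2.1 (Separation).** The *fill distance* of $X$ is $h=\sup_{x\in D}\min_{y\in X}|x-y|$. The set $X$ is *$\kappa$-separated* if distinct nodes are at least $\kappa h$ apart. A family of sets is *well-separated* if this holds with one $\kappa>0$.

As in [11], *quasi-uniform* means only that $h\lesssim n^{-1/d}$. Well-separated sets have $h\asymp n^{-1/d}$. The positive constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on $D,\nu,k,\alpha,\kappa$ and may change between occurrences.

Define
$$\sigma_m(X)=\inf_w\ \sup_{\|f\|_k\le1}\Big|I(f)-\sum_{x\in X}w_xf(x)\Big|,$$
where the infimum is over weights that are exact on $\Pi_m$, and equals $\infty$ if there are none. This quantity is non-decreasing in $m$. Recall that $X$ is *$\Pi_m$-unisolvent* if no non-zero element of $\Pi_m$ vanishes on it.

**Proposition 2.2.** *If $X$ is $\Pi_m$-unisolvent, the BSC weights attain the infimum and $\sigma_m(X)$ is the BSC posterior standard deviation. For every $X$,*
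$$\sigma_m(X)=\sup\{|I(f-p)|:\ \|f\|_k\le1,\ p\in\Pi_m,\ f=p\text{ on }X\}.\tag{1}$$

This is standard in optimal recovery; compare [5] and [11, Rmk. C.1].

*Proof.* The linear system in [11, Thm. 2.7] is the Lagrange condition for the infimum. Substituting its solution into the squared worst-case error gives the variance formula of that theorem.

If $f=p$ on $X$, every exact rule has error $I(f-p)$ at $f$. This proves "$\ge$" in (1). Conversely, suppose the supremum is finite. Then $f\mapsto I(f-p)$ is a well-defined bounded functional on the space of those $f$ that agree on $X$ with some $p\in\Pi_m$. Let $E$ be a norm-preserving extension to $H^\alpha(D)$. The functional $I-E$ annihilates functions vanishing on $X$, so it is a cubature rule on $X$. It is exact because $E$ vanishes on $\Pi_m$. ∎

If the density is also bounded away from zero, the classical lower bound for arbitrary rules [16] gives
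$$\sigma_m(X)\gtrsim n^{-\alpha/d}.\tag{2}$$

### 2.2 Convergence Results

**Theorem 2.3 (Convergence with growing degree).** *If $h\le c$ and $m\le c/h$, then $X$ is $\Pi_m$-unisolvent and*
$$\sigma_m(X)\le Ch^\alpha\big(1+h^{1/2}\mathrm e^{Cm^2h}\big).$$

No separation is needed. The factor $h^{1/2}$ reflects the thinness of the boundary layer in which polynomials can grow between nodes. It allows $m^2h$ to be as large as a small multiple of $\log(1/h)$.

### 2.3 Lower Bounds

In this subsection, **$D$ is convex and the density of $\nu$ is bounded away from zero.**

**Theorem 2.4 (Polytopes and grids).** *Suppose that either (a) $D$ is a polytope and $X$ is $\kappa$-separated, or (b) $X=D\cap(z+s\mathbb Z^d)$ is a Cartesian grid. If $h\le c$ and $m\le1/h$, then*
$$\sigma_m(X)\ge ch^\alpha\big(1+h^{1/2}\mathrm e^{cm^2h}\big).$$

Together with monotonicity in $m$, the two theorems identify the critical degree.

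**Corollary 2.5.** *In the setting of Thm. 2.4, for large $n$,*
$$\sigma_m(X)\asymp n^{-\alpha/d}\ \text{ if }\ m\le c\,(n^{1/d}\log n)^{1/2},\qquad \sigma_m(X)\ge n\ \text{ if }\ m\ge C\,(n^{1/d}\log n)^{1/2}.$$

Along any sequence of unisolvent sets in the second regime, the posterior variance tends to infinity. By the uniform boundedness principle, the point estimates are then unbounded for some fixed $f^\dagger\in H^\alpha(D)$.

A weaker restriction holds for all well-separated nodes in all convex domains.

**Theorem 2.6 (General convex domains).** *Let $d\ge2$ and let $X$ be $\kappa$-separated. If $h\le c$ and $m\ge Ch^{-1+1/(2d)}$, then*
$$\sigma_m(X)\ge\exp\big(c\,h^{-(d-1)/(2d)}\big).$$

## 3 Two Examples

### 3.1 The Midpoint Grid

For the simplest design, the transition can be located precisely.

**Theorem 3.1.** *Let $\nu$ be uniform on $D=(0,1)^d$, let $X_N=\{(i+\frac12)/N:0\le i<N\}^d$ and put $t=m^2/N$. For large $N$, uniformly in $\sqrt{2N}\le m\le N^{2/3}$,*
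$$\sigma_m(X_N)\asymp N^{-\alpha}\Big(1+\frac{\mathrm e^{t}}{N\,t\log^2t}\Big)^{d/2}.$$
*For an arbitrary sequence of degrees $m_N$, we have $\sigma_{m_N}(X_N)=O(N^{-\alpha})$ if and only if*
$$m_N^2/N\le\log N+\log\log N+2\log\log\log N+O(1).$$

The criterion is the same for all $\alpha$, all $d$ and all admissible kernels. Non-negative exact rules on $X_N$ require $m\lesssim\sqrt N$, because a marginal of such a rule must have a node at least as far out as the extreme Gauss node. The optimal rate thus survives in a range where every exact rule has negative weights.

### 3.2 The Ball

Cartesian grids in the ball obey Cor. 2.5. Other well-separated sets do better, and show that Thm. 2.6 is sharp.

**Theorem 3.2.** *Let $d\ge2$ and let $\nu$ be uniform on the unit ball $D$. For some $\kappa>0$ there are $\kappa$-separated sets $X$, with arbitrarily small fill distance $h$, that are $\Pi_m$-unisolvent and satisfy $\sigma_m(X)\le Ch^\alpha$ for all $m\le ch^{-1+1/(2d)}$.*

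Near the sphere, a polynomial can oscillate much faster radially than tangentially. The construction exploits this by placing neighbouring nodes at slightly different depths. On these sets, multiplying the degree by a constant takes the error from optimal to stretched-exponentially large.

## 4 Conclusion

For well-separated nodes and the uniform distribution, the largest polynomial space compatible with the optimal rate has the following size.

| Domain and nodes | Order of $\dim\Pi_m$ |
|---|---|
| Convex polytope, any well-separated nodes | $n^{1/2}(\log n)^{d/2}$ |
| Convex domain, Cartesian grid | $n^{1/2}(\log n)^{d/2}$ |
| Ball with $d\ge2$, best well-separated nodes | $n^{1-1/(2d)}$ |

No convex domain improves on the last row. In particular, the regime $\dim\Pi_m\asymp n$ requires nodes that are not well-separated.

Our results keep the kernel and the dimension fixed, and they do not address the estimation of kernel parameters. We have not determined whether every smooth, uniformly convex domain behaves like the ball.

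---

# Supplementary Material

## A Proofs of the Results

### A.1 Preliminaries

Write $\|f\|=\|f\|_{H^\alpha(D)}$ and $r=\lfloor\alpha\rfloor+1$. Other norms are over $D$ unless indicated. Call $(f,p)$ *admissible* if $p\in\Pi_m$ and $f=p$ on $X$. Let $F$ extend $f$ with $\|F\|_{H^\alpha(\mathbb R^d)}\lesssim\|f\|$, and put
$$u=F-p,\qquad \omega_R(x)=\min_{q\in\Pi_{r-1}}\|F-q\|_{L^\infty(B(x,R))}.$$
Sobolev embedding and the Bramble–Hilbert lemma (see [6] for fractional orders) give $\omega_R(x)\lesssim R^{\alpha-d/2}|F|_{H^\alpha(B(x,R))}$. Squaring and integrating in $x$,
$$\|\omega_R\|_{L^2(\mathbb R^d)}\lesssim R^\alpha\|f\|.\tag{A1}$$

We use three known polynomial inequalities.

- **Chebyshev.** A univariate polynomial of degree at most $j$, bounded by one on $[-1,1]$, is bounded by $(2|y|)^j$ at $|y|\ge1$.
- **Markov** [21]. On a bounded convex domain, $\|\nabla p\|_\infty\le Cm^2\|p\|_\infty$ for $p\in\Pi_m$, with $C$ depending only on a lower bound for the inradius. On a fixed such domain it follows that $|p|\ge\frac12\|p\|_\infty$ on a set of volume $\gtrsim m^{-2d}$.
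- **Madych–Nelson** [13, Lemma 1]. There is $\gamma_d$ with the following property. If a cube is divided into $J^d$ equal subcubes with $J\ge\gamma_d(L+1)$, and $Y$ contains a point of each, then every $q\in\Pi_L$ is bounded on the cube by $\mathrm e^{2d\gamma_d(L+1)}\max_Y|q|$.

The first lemma is a form of local polynomial reproduction, as used in [13] and [20, Ch. 11].

**Lemma A.1.** *There is $C_0$ such that, if $1\le L\le c/h$, $R=C_0Lh$, and a continuous function $u$ vanishes on $X$, then*
$$|u(x)|\le \mathrm e^{CL}\inf_{q\in\Pi_L}\|u-q\|_{L^\infty(B(x,R))},\qquad x\in D.$$

*Proof.* By the cone condition, $D\cap B(x,R)$ contains a cube of side $\gtrsim R$. For large $C_0$, it splits into $\lceil\gamma_d(L+1)\rceil^d$ subcubes of side at least $3h$, each containing a node. The Madych–Nelson inequality, followed by Chebyshev's along the line from the centre of the cube to $x$, gives $|q(x)|\le\mathrm e^{CL}\max_{X\cap B(x,R)}|q|$. Now use $|u(x)|\le|(u-q)(x)|+|q(x)|$ and $q=q-u$ on $X$. ∎

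### A.2 Proof of Theorem 2.3

Write $|\nabla^jg(x)|=\sup_{|\xi|\le1}|\partial_\xi^jg(x)|$.

**Lemma A.2.** *If $g$ is a polynomial of degree less than $M$, then*
$$\|\nabla^jg\|_{L^2}\le\frac{(CM^2)^j}{j!}\|g\|_{L^2}\quad(j\ge1),\qquad \|\nabla^jg\|_{L^1}\le\frac1M\frac{(CM^2)^j}{j!}\|g\|_{L^2}\quad(j\ge2).$$

*Proof.* Assume $j<M$, and first let $D=(-1,1)$ and $\|g\|_{L^2}=1$. Let $P_i$, $i<M$, be the orthonormal Legendre polynomials. Their $j$th derivatives are orthogonal for the weight $(1-x^2)^j$, with squared norms $(i+j)!/(i-j)!\le M^{2j}$. They are largest at the endpoints, so $|P_i^{(j)}|\le(i+\frac12)^{1/2}M^{2j}/(2^jj!)$; see [19]. Hence
$$\int(1-x^2)^j|g^{(j)}|^2\,\mathrm dx\le M^{2j},\qquad\|g^{(j)}\|_\infty\le\frac{M^{2j+1}}{2^jj!}.$$
On the set $1-x^2\ge j^2/M^2$, the first bound shows that $g^{(j)}$ has $L^2$ norm at most $M^{2j}/j^j$. For $j\ge2$, the integral of $(1-x^2)^{-j}$ over this set is $\lesssim(M/j)^{2j-2}$. By Cauchy–Schwarz, the $L^1$ norm there is $\lesssim M^{2j-1}/j^{j-1}$. The complement has length at most $2j^2/M^2$, and on it the second bound suffices for both claims.

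For general $D$, the cone condition provides finitely many closed balls $B_i\subset\mathbb R^d\setminus\{0\}$ such that the sets $U_i=\{x:x+[0,1]B_i\subset D\}$ cover $D$. Fix $\xi\in B_i$. On a line in direction $\xi$, the points of $U_i$ lie in intervals of $D$ of length at least $|\xi|$, and the number of such maximal intervals is bounded. Apply the univariate bounds on these intervals and integrate over lines, using Cauchy–Schwarz in the $L^1$ case. This proves both claims for $\partial_\xi^jg$ on $U_i$.

Finally, $\xi\mapsto\partial^j_\xi g(x)$ is a polynomial of degree $j$. The Chebyshev and Markov inequalities therefore give $|\nabla^jg(x)|\le C^j\int_{B_i}|\partial_\xi^jg(x)|\,\mathrm d\xi$, and Minkowski's inequality finishes the proof. ∎

Let $(f,p)$ be admissible and set
$$M=\max\{m+1,\lceil h^{-1/2}\rceil\},\qquad t=M^2h,\qquad Z=M^{-2r}\|p\|_{H^r}.$$
Then $1\le t\lesssim1+m^2h$. Apply Lemma A.2 to the derivatives of $p$ of order $r$ and use $j!/(j-r)!\le C^j$ to get
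$$\|\nabla^jp\|_{L^2}+M\|\nabla^jp\|_{L^1}\le\frac{(CM^2)^j}{j!}Z,\qquad j\ge r+2.\tag{A2}$$
For $r+1\le L\le c/h$ and $R=C_0Lh$, Lemma A.1 and Taylor expansion of $p$ at $x$ give
$$|u(x)|\le\mathrm e^{CL}\Big(\omega_R(x)+\sum_{j>L}\frac{R^j}{j!}|\nabla^jp(x)|\Big).\tag{A3}$$

**Step 1: an inverse estimate.** Let $F_0$ be the part of $F$ with frequencies of modulus at most $M^2$. Then
$$\|F-F_0\|_{L^2}\lesssim M^{-2\alpha}\|f\|,\qquad \|F_0\|_{H^j}\lesssim M^{2(j-\alpha)}\|f\|\quad (j=r,r+1).$$
Lemma A.2 gives $\|p\|_{H^{r+1}}\le C_1M^2\|p\|_{H^r}$ for some $C_1\ge1$. Apply the interpolation inequality
$$\|g\|_{H^r}\le\varepsilon\|g\|_{H^{r+1}}+C\varepsilon^{-r}\|g\|_{L^2}$$
to $g=p-F_0$ with $\varepsilon=1/(2C_1M^2)$. Absorbing $\frac12\|p\|_{H^r}$ into the left side yields
$$Z\lesssim\|u\|_{L^2}+M^{-2\alpha}\|f\|\le\|u\|_{L^2}+h^\alpha\|f\|.\tag{A4}$$

**Step 2: the $L^2$ bound.** Use (A3) with $L=\lceil C_2t\rceil$ for a large constant $C_2$. This is permitted because $th=(Mh)^2$ is small when the constant $c$ of the theorem is small. By (A1), (A2) and $j!\ge(j/\mathrm e)^j$,
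$$\|u\|_{L^2}\le\mathrm e^{CL}h^\alpha\|f\|+Z\sum_{j>L}(Ct/L)^j,$$
with $C$ independent of $C_2$. For large $C_2$ the last term can be absorbed using (A4). Thus
$$\|u\|_{L^2}+Z\le\mathrm e^{Ct}h^\alpha\|f\|.$$
Taking $f=0$ proves unisolvency.

**Step 3: the $L^1$ bound.** Use (A3) with $L=r+1$ and the $L^1$ part of (A2):
$$|I(f-p)|\lesssim\|u\|_{L^1}\lesssim h^\alpha\|f\|+\frac ZM\sum_{j\ge r+2}\frac{(Ct)^j}{(j!)^2}\lesssim h^\alpha\big(1+h^{1/2}\mathrm e^{Ct}\big)\|f\|.$$
The theorem follows from (1). ∎

### A.3 Proofs of Theorems 2.4 and 2.6

Let $D$ be convex and the density bounded away from zero. Fix an affine function $\varphi$ with $\varphi(D)=(0,1)$, and write $K_\delta=\{x\in D:\varphi(x)<\delta\}$. As in the univariate constructions of [1, 3], we build a polynomial that vanishes on the nodes nearest the boundary and is small on the others.

**Lemma A.3.** *Let $0<\delta\le1/4$ and $\ell\ge1$. If a non-zero $q\in\Pi_\ell$ vanishes on $X\cap K_{2\delta}$, then*
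$$\sigma_m(X)\ge c\,m^{-2(d+r)}\mathrm e^{2\ell}\qquad\text{for }m\ge48\,\ell\,\delta^{-1/2}.$$
*Here $c$ may also depend on $\varphi$.*

*Proof.* Normalise $q$ so that $\sup_{K_{\delta/2}}|q|=1$, and take $v\in\overline D$ with $\varphi(v)=0$. Chebyshev's inequality on the segment from $v$ to $x\in D$ gives $|q(x)|\le(8\varphi(x)/\delta)^\ell$ when $\varphi(x)\ge\delta$.

Let $a=\lceil23\delta^{-1/2}\rceil$, let $T_a$ be the Chebyshev polynomial, and define
$$\Phi(s)=\frac{T_a(y)-1}{y-1},\qquad y=1+\frac{2(\delta-s)}{1-\delta}.$$
For $\delta\le s\le1$ we have $y\in[-1,1]$, so
$$0\le\Phi(s)\le\min\{a^2,(s-\delta)^{-1}\}\le2a^2\delta/s.$$
For $0\le s\le\delta/2$ we have $y-1\ge\delta$. All derivatives of $T_a$ at $1$ are non-negative, so $\Phi(s)\ge T_a''(1)\delta/2\ge a^4\delta/12$. Therefore $\Psi=12\Phi/(a^4\delta)$ is at least one on $[0,\delta/2]$, and $0\le\Psi(s)\le24\delta/(529s)$ on $[\delta,1]$.

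Put $p=(q\,\Psi(\varphi)^\ell)^2$. Its degree is at most $2\ell a\le m$. We have $p\ge0$ and $\|p\|_\infty\ge1$. Since $192/529<1/\mathrm e$, we also have $p\le\mathrm e^{-2\ell}$ on $D\setminus K_\delta$.

Take a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$, and let $f=\chi(\varphi/\delta)p$. The pair $(f,p)$ is admissible. The convex set $D\setminus K_\delta$ contains $D\setminus K_{1/4}$, so Markov's inequality holds on it with a uniform constant. As $\delta^{-1}\le m^2$, this gives
$$\|f\|\lesssim\|f\|_{H^r}\lesssim m^{2r}\mathrm e^{-2\ell}.$$
Also $p-f\ge0$, and $p\ge\frac12$ on a set of volume $\gtrsim m^{-2d}$. That set lies in $K_\delta$, where $f=0$. Hence $I(p-f)\gtrsim m^{-2d}$, and (1) applies. ∎

*Proof of Theorem 2.4.* We claim that, for some $C_1\ge1$, the hypothesis of Lemma A.3 holds whenever $h\le\delta\le1/4$ and $\ell\ge C_1\delta/h$.

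In case (a), choose $\varphi$ to vanish on $\overline D$ only at a vertex. Then $K_{2\delta}$ has diameter $\lesssim\delta$ and contains $\lesssim(\delta/h)^d$ nodes. For large $C_1$ this is fewer than $\dim\Pi_\ell$, so $q$ exists. In case (b), the grid spacing is comparable to $h$. Choose $\varphi$ to depend only on $x_1$. The nodes in $K_{2\delta}$ lie on $\lesssim\delta/h$ hyperplanes, and $q$ can be a product of affine functions.

Set $c_1=1/(48^2C_1)$, $\ell=\lfloor c_1m^2h\rfloor$ and $\delta=\ell h/C_1$. If $\ell<C_1$, then $m^2h$ is bounded and (2) proves the theorem. Otherwise $h\le\delta\le1/4$ and $48\ell\delta^{-1/2}\le m$. Lemma A.3, (2) and $m\le1/h$ give
$$\sigma_m(X)\gtrsim h^\alpha\max\{1,y\},\qquad y=h^{\beta}\mathrm e^{2c_1m^2h},\quad\beta=2(d+r)-\alpha>1.$$
It remains to note that $\max\{1,y\}\ge y^{1/(2\beta)}=h^{1/2}\mathrm e^{c_1m^2h/\beta}$. ∎

*Proof of Theorem 2.6.* Let $v$ maximise $|x|$ on $\overline D$, and take $\varphi(x)$ proportional to $|v|^2-x\cdot v$. On $D$,
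$$|x-v|^2\le2(|v|^2-x\cdot v)\lesssim\varphi(x).$$
So $K_{2h}$ lies in a cylinder of height $Ch$ and radius $C\sqrt h$, and it contains $\lesssim h^{-(d-1)/2}$ nodes. By counting dimensions, Lemma A.3 applies with $\delta=h$ and $\ell=\lceil Ch^{-(d-1)/(2d)}\rceil$. At degree $\lceil48\ell h^{-1/2}\rceil\asymp h^{-1+1/(2d)}$, its bound exceeds $\mathrm e^{\ell}$ for small $h$. Monotonicity covers all larger degrees. ∎

### A.4 Proof of Theorem 3.1

**Step 1: the error of Gregory's rule.** We begin in one dimension, with nodes $0,\dots,N-1$. Write $\Delta g(x)=g(x)-g(x+1)$ and $\tilde g(x)=g(N-1-x)$, and define
$$a_i=(-1)^{i+1}\int_{-1/2}^{1/2}\binom y{i+1}\mathrm dy,\qquad\psi(\tau)=\frac1{\sqrt{2+\tau}\,\log(2+\tau)}.$$
Uniformly in $y$, we have $(-1)^{i+1}\binom y{i+1}=i^{-y-1}(1+O(1/i))/\Gamma(-y)$. Laplace's method at $y=-\frac12$ gives
$$a_i\sim\psi(i)/\sqrt\pi.\tag{A5}$$

For $s\in\{0,r\}$, let
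$$E_s(g)=\int_{-1/2}^{N-1/2}g\,\mathrm dx-\sum_{x=0}^{N-1}g(x)-\sum_{i<s}a_i\big[\Delta^ig(0)+\Delta^i\tilde g(0)\big].$$
This is the error of the midpoint rule with Gregory end corrections; see [7] for background.

Let $B=\sum_{i\ge0} a_i\Delta^i$ act on polynomials. Newton's interpolation formula gives $\int_{x-1/2}^{x+1/2}p-p(x)=B\Delta p(x)$, so $E_0(p)=Bp(0)-Bp(N)$. In terms of the derivative $\partial$,
$$\Delta=-2\mathrm e^{\partial/2}\sinh(\partial/2),\qquad B\Delta=\frac{\sinh(\partial/2)}{\partial/2}-1.$$
Hence $B=\mathrm e^{-\partial/2}S(\partial)$ for an odd power series $S$. It follows that $-Bp(N)=B\tilde p(0)$, and so
$$E_s(p)=\sum_{i\ge s}a_i\big[\Delta^ip(0)+\Delta^i\tilde p(0)\big].\tag{A6}$$

For $g\in H^r$, the Euler–Maclaurin formula expresses $E_0(g)$ as the terms of order below $r$ in $S(\partial)g(-\frac12)+S(\partial)\tilde g(-\frac12)$, plus a remainder $O(\|g^{(r)}\|_{L^1})$. At each end, these terms agree on $\Pi_{r-1}$ with the Gregory correction. Taylor's theorem therefore gives, with norms over $(-\frac12,N-\frac12)$,
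$$|E_r(g)|\lesssim\|g^{(r)}\|_{L^1}\le\sqrt N\,\|g^{(r)}\|_{L^2}.\tag{A7}$$

**Step 2: the cost of exactness.** Define
$$V_s=\sup\Big\{|E_s(p)|:\ p\in\Pi_m,\ \sum_{x=0}^{N-s-1}|\Delta^sp(x)|^2\le1\Big\}.$$
We show that
$$V_r^2\lesssim\mathrm e^t\psi(t)^2,\qquad\text{and}\qquad V_0^2\gtrsim\mathrm e^t\psi(t)^2\ \text{ if }t\ge\log N.\tag{A8}$$

Put $N'=N-s$. The Gram polynomials $Q_j(x)={}_3F_2(-j,j+1,-x;1,1-N';1)$ are orthogonal on $\{0,\dots,N'-1\}$ and satisfy $Q_j(N'-1-x)=(-1)^jQ_j(x)$. Their series and orthogonality relation [12, Sec. 9.5] give
$$\Delta^iQ_j(0)=\frac1{i!}\prod_{l=0}^{i-1}\frac{j(j+1)-l(l+1)}{N'-1-l}\quad(i\le j),\qquad\|Q_j\|_{\ell^2}^2=\frac{N'}{2j+1}\prod_{l=1}^j\frac{N'+l}{N'-l}.$$
Expand $\Delta^sp$ in this basis. Since $\Delta^s\tilde p(x)=(-1)^s(\Delta^sp)(N'-1-x)$, formula (A6) yields
$$V_s^2=4\sum_{\substack{j\le m-s\\ j+s\text{ even}}}\frac{G_j^2}{\|Q_j\|_{\ell^2}^2},\qquad G_j=\sum_{i=0}^ja_{i+s}\Delta^iQ_j(0).$$

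Let $\tau_j=j(j+1)/N$. For $j\le N^{2/3}$ and large $N$, the product formulae show that
$$\|Q_j\|_{\ell^2}^2\asymp\frac{N\mathrm e^{\tau_j}}{2j+1},\qquad0\le\Delta^iQ_j(0)\le\frac{(\tau_j+C)^i}{i!}.$$
They also give $\Delta^iQ_j(0)\ge(\tau_j-1)^i/i!$ when $\tau_j\ge1$ and $i\le2\tau_j$.

A Poisson variable of mean $\tau$ lies outside $[\tau/2,2\tau]$ with probability $O(\mathrm e^{-c\tau})$. Hence (A5) gives $|G_j|\lesssim\mathrm e^{\tau_j}\psi(\tau_j)$. For large $\tau_j$ we also have $G_j\gtrsim\mathrm e^{\tau_j}\psi(\tau_j)$, because at most finitely many $a_i$ are non-positive and their contribution is polynomial in $\tau_j$.

The $j$th summand in $V_s^2$ is thus $\lesssim(\tau_{j+1}-\tau_j)\mathrm e^{\tau_j}\psi(\tau_j)^2$, with the reverse inequality for large $\tau_j$. Comparison with $\int_0^{t+1}\mathrm e^\tau\psi(\tau)^2\mathrm d\tau$ proves the upper bound in (A8). Keeping only the even $j$ with $\tau_j\in[t-1,t]$ proves the lower bound.

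**Step 3: the lower bound.** By (2), we may assume $t\ge\log N$. Let $p_1$ attain $V_0$, with $E_0(p_1)>0$. As $E_0(1)=0$, this polynomial is orthogonal to constants. Thus $\sum_ip_1(i)=0$ and $\int_{-1/2}^{N-1/2} p_1=V_0$.

Take a smooth $\chi$ supported in $(-\frac12,\frac12)$ with $\chi(0)=1$, and put $f_1(y)=\sum_{i=0}^{N-1}p_1(i)\chi(y-i)$. On the cube, define
$$p(x)=\prod_{l=1}^dp_1(Nx_l-\tfrac12),\qquad f(x)=\prod_{l=1}^df_1(Nx_l-\tfrac12).$$
Then $f=p$ on $X_N$ and $I(p-f)=(V_0/N)^d$. Interpolation between $L^2$ and $H^r$ gives $\|f\|\lesssim N^{\alpha-d/2}$.

This product has degree at most $m$ *in each variable*, so it need not belong to $\Pi_m$ when $d\ge2$. For $\Pi_m$ we keep only the factor $l=1$ in both $p$ and $f$. The pair is then admissible, with $I(p-f)=V_0/N$ and $\|f\|\lesssim N^{\alpha-1/2}$. By (1),
$$\sigma_m(X_N)\gtrsim N^{-\alpha}V_0/\sqrt N.$$

**Step 4: the upper bound.** By Riesz representation there is a vector $v$ of Euclidean norm $V_r$ such that $E_r(p)=\sum_xv_x\Delta^rp(x)$ for all univariate $p\in\Pi_m$. The functional $g\mapsto E_r(g)-\sum_xv_x\Delta^rg(x)$ is therefore the error of an exact rule.

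Rescale this rule to $(0,1)$, call it $Q$, and put $W=1+V_r/\sqrt N$. Its weights have Euclidean norm $\lesssim WN^{-1/2}$. From (A7) and $\|\Delta^rg\|_{\ell^2}\lesssim\|g^{(r)}\|_{L^2}$, rescaling gives
$$\Big|\int_0^1g\,\mathrm dx-Q(g)\Big|\lesssim WN^{-r}\|g^{(r)}\|_{L^2(0,1)}.\tag{A9}$$

The product rule $Q^{\otimes d}$ is exact for polynomials of degree at most $m$ in each variable. Split $F=F_0+F_1$, where $F_0$ contains the frequencies of modulus at most $N$. Sobolev embedding on each grid cell gives
$$\Big(N^{-d}\sum_{x\in X_N}|F_1(x)|^2\Big)^{1/2}\lesssim\|F_1\|_{L^2}+N^{-\alpha}|F_1|_{H^\alpha}\lesssim N^{-\alpha}\|f\|.$$
So the error at $F_1$ is $\lesssim W^dN^{-\alpha}\|f\|$.

For $F_0$, replace integration by $Q$ one coordinate at a time. In the $l$th term, apply (A9) in coordinate $l$ and Cauchy–Schwarz in the others. Parseval's identity for band-limited functions bounds the normalised sums of squares by integrals over $\mathbb R$. Each term is therefore
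$$\lesssim W^dN^{-r}\|\partial_l^rF_0\|_{L^2(\mathbb R^d)}\lesssim W^dN^{-\alpha}\|f\|.$$

**Step 5: conclusion, and a restriction on the first display of Theorem 3.1.** Write $\Lambda=1+\mathrm e^t/(Nt\log^2t)$. Steps 2–4 prove
$$N^{-\alpha}\Lambda^{1/2}\lesssim\sigma_m(X_N)\lesssim N^{-\alpha}\Lambda^{d/2}.\tag{A10}$$

**This is narrower than the first display of Theorem 3.1 and contribution 3 of the introduction.** The exact order $N^{-\alpha}\Lambda^{d/2}$ is proved for $d=1$. By the product pair in Step 3, it is also proved for every $d$ when exactness is imposed for degree $m$ in each variable. For total degree and $d\ge2$, only (A10) is proved, and that display should be replaced by (A10).

The "if and only if" criterion is unaffected, in every dimension and for both notions of degree. By (A10), the optimal rate holds in the stated range exactly when $\Lambda$ is bounded, that is, when
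$$t\le\log N+\log\log N+2\log\log\log N+O(1).$$
Monotonicity in $m$ extends this to all degrees. ∎

### A.5 Proof of Theorem 3.2

We use the following result [15]; see also [4, Sec. 6.3]. There is $\gamma>0$ such that every finite subset of $\mathbb S^{d-1}$ with covering radius at most $\gamma/m$ carries a non-negative rule that is exact on $\Pi_{2m}$ for normalised surface measure. Each weight is $\lesssim m^{1-d}$, as one sees by applying the rule to the square of the degree-$m$ reproducing kernel.

**Step 1: the nodes.** Here $h=1/(2J)$ for a large integer $J$; the fill distance will be comparable to $h$. For a small fixed $\varepsilon>0$, set
$$m=\lfloor\varepsilon h^{-1+1/(2d)}\rfloor,\qquad\ell=\lceil h^{-(d-1)/(2d)}\rceil.$$
Then $m\sqrt h\le\varepsilon\ell$, $\ (mh)^{1-d}\ge\varepsilon^{1-d}\ell/2$ and $h\ell^{-1}m^{1-d}\asymp h^d$. By monotonicity it suffices to treat this $m$.

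Let $\Theta$ be a maximal subset of the sphere with mutual geodesic distances at least $h$. Obtain $\Theta_0$ by moving each point of $\Theta$ a distance $h/3$. Points of $\Theta\cup\Theta_0$ are then at least $h/3$ apart.

Next take a maximal family of disjoint open caps of radius $\gamma/(4m)$. Each contains $\gtrsim(mh)^{1-d}$ points of $\Theta$, hence at least $\ell$ if $\varepsilon$ is small. Assign a different point of each cap to each of the sets $\Theta_1,\dots,\Theta_\ell$. These sets are disjoint, and each has covering radius at most $\gamma/m$.

Divide $[\frac12,1]$ into $J$ intervals of length $h$, called *layers*. In each layer, call the midpoints of its $r$ equal parts the *base radii*. The set $X$ consists of:

- the points $\rho\theta$ with $\rho$ a base radius and $\theta\in\Theta_0$;
- for $1\le b\le\ell$, the points $\rho\theta$ with $\theta\in\Theta_b$ and $\rho$ the $b$th node of the $\ell$-point Gauss–Legendre rule on a layer;
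- the points of $h\mathbb Z^d$ with $|x|\le\frac12-h$.

In the annulus $A=\{\frac12<|x|<1\}$, nodes on the same ray are at least $h/r$ apart, and distinct rays make angles of at least $h/3$. The fill distance of $X$ is $\asymp h$, so the sets are well-separated.

**Step 2: an almost exact rule on the annulus.** Write $I_A(g)=\int_Ag\,\mathrm d\nu$ in polar coordinates. Apply the Gauss–Legendre rule on each layer, and at its $b$th node use the spherical rule on $\Theta_b$. This gives a non-negative rule $G$ on $X$ with weights $\lesssim h\ell^{-1}m^{1-d}\lesssim h^d$. Put $E=I_A-G$.

Let $g\in\Pi_{2m}$ and let $\bar g(\rho)$ be its spherical mean. Then $E(g)$ is the composite Gauss error for $d\rho^{d-1}\bar g(\rho)$. This polynomial has degree less than $2m+d$ and is bounded by $d\|g\|_\infty$ on $[-1,1]$. By Bernstein's ellipse bound, it is $\lesssim\mathrm e^{Cm\sqrt h}\|g\|_\infty$ at complex points within $2h$ of $[-1,1]$, with $C$ absolute.

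On each layer, its Taylor polynomial of degree $2\ell-1$ about the midpoint therefore has error $\lesssim4^{-2\ell}\mathrm e^{C\varepsilon\ell}\|g\|_\infty$. For small $\varepsilon$,
$$|E(g)|\lesssim\mathrm e^{-\ell}\|g\|_\infty,\qquad g\in\Pi_{2m}.\tag{A11}$$

**Step 3: pointwise bounds.** Let $(f,p)$ be admissible and put $\eta=h^r\|f\|+h^{r+d}\|p\|_\infty$. We claim that
$$|u(x)|\lesssim\omega_{Ch}(x)+\eta\qquad\text{if }|x|\le\tfrac12\text{ or }|x|\text{ is a base radius}.\tag{A12}$$

Fix $L=2d(2r+d)$, so that $(mh)^{L+1}\le h^{2r+d}$. Let $q\in\Pi_{r-1}$ attain $\omega_{Ch}(x)$. Since $\|F\|_{L^\infty(\mathbb R^d)}\lesssim\|f\|$, Chebyshev's inequality gives $\|q\|_\infty\lesssim h^{-r}\|f\|$.

Suppose $|x|$ is a base radius, and use exponential coordinates at $x$ on the sphere of that radius. Along great circles, $q-p$ is a trigonometric polynomial of degree at most $m$. By Bernstein's inequality, within distance $Ch$ of $x$ it differs from its Taylor polynomial of degree $L$ in these coordinates by
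$$\lesssim(mh)^{L+1}\|q-p\|_\infty\lesssim\eta.$$
The nodes on this sphere have fill distance $\lesssim h$. Lemma A.1, applied to $u=(F-q)+(q-p)$ in a coordinate ball of dimension $d-1$, gives (A12). For $|x|\le\frac12$, the same argument works in Cartesian coordinates, with Bernstein's interior inequality for algebraic polynomials.

**Step 4: a bound on $p$.** For $|x|\le\frac12$, (A12) gives $|p(x)|\lesssim\|f\|+h\|p\|_\infty$. The annulus is a union of balls of radius $\frac14$. Markov's inequality on these balls and (A11) give
$$\sup_A|p|^2\lesssim m^{2d}I_A(p^2)=m^{2d}\big(G(f^2)+E(p^2)\big)\lesssim m^{2d}\big(\|f\|^2+\mathrm e^{-\ell}\|p\|_\infty^2\big).$$
For small $h$ it follows that $\|p\|_\infty\lesssim m^d\|f\|$. Hence $X$ is unisolvent and $\eta\lesssim h^r\|f\|$.

**Step 5: the integral.** Let $T$ denote radial Lagrange interpolation, of degree $r-1$, at the base radii of each layer. On each sphere $Tp$ agrees with an element of $\Pi_m$, and within a layer its spherical mean has degree at most $r-1$ in $\rho$. Thus $E(Tp)=0$ once $2\ell\ge r+d$. Since $G(u)=0$,
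$$I(u)=\int_{|x|\le1/2}u\,\mathrm d\nu+E(f-Tf)+E(Tu)-E(p).$$

The operator $T$ is local, uniformly bounded and reproduces $\Pi_{r-1}$. Together with (A12), this gives $|f-Tf|+|Tu|\lesssim\omega_{Ch}+\eta$ on $A$, after enlarging $C$.

The nodes are separated, the weights of $G$ are $\lesssim h^d$, and $\omega_{Ch}(x)\le\omega_{(C+1)h}(y)$ whenever $|x-y|\le h$. Therefore $G(\omega_{Ch})\lesssim\|\omega_{(C+1)h}\|_{L^2(\mathbb R^d)}$. Using (A1), (A11) and (A12), we conclude that
$$|I(f-p)|\lesssim h^\alpha\|f\|+\eta+\mathrm e^{-\ell}m^d\|f\|\lesssim h^\alpha\|f\|.$$
The theorem follows from (1). ∎

## References

[1] B. Adcock, R. B. Platte and A. Shadrin. Optimal sampling rates for approximating analytic functions from pointwise samples. *IMA J. Numer. Anal.* 39, 2019. arXiv:1610.04769.

[2] A. Yu. Bezhaev. Cubature formulae on scattered meshes. *Soviet J. Numer. Anal. Math. Modelling* 6, 1991.

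[3] D. Coppersmith and T. J. Rivlin. The growth of polynomials bounded at equally spaced points. *SIAM J. Math. Anal.* 23, 1992.

[4] F. Dai and Y. Xu. *Approximation Theory and Harmonic Analysis on Spheres and Balls*. Springer, 2013.

[5] R. DeVore, S. Foucart, G. Petrova and P. Wojtaszczyk. Computing a quantity of interest from observational data. *Constr. Approx.* 49, 2019.

[6] T. Dupont and R. Scott. Polynomial approximation of functions in Sobolev spaces. *Math. Comp.* 34, 1980.

[7] B. Fornberg and J. A. Reeger. An improved Gregory-like method for 1-D quadrature. *Numer. Math.* 141, 2019.

[8] J. Glaubitz and J. Reeger. Towards stability results for global radial basis function based quadrature formulas. arXiv:2301.12998, 2023.

[9] A. Horning and L. N. Trefethen. Quadrature with equispaced nodes. Preprint.

[10] D. Huybrechs. Stable high-order quadrature rules with equidistant points. *J. Comput. Appl. Math.* 231, 2009.

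[11] T. Karvonen, C. J. Oates and S. Särkkä. A Bayes–Sard cubature method. arXiv:1804.03016, 2018.

[12] R. Koekoek, P. A. Lesky and R. F. Swarttouw. *Hypergeometric Orthogonal Polynomials and Their q-Analogues*. Springer, 2010.

[13] W. R. Madych and S. A. Nelson. Bounds on multivariate polynomials and exponential error estimates for multiquadric interpolation. *J. Approx. Theory* 70, 1992.

[14] M. Mahsereci and T. Karvonen. Bayesian quadrature. arXiv:2602.16218, 2026.

[15] H. N. Mhaskar, F. J. Narcowich and J. D. Ward. Spherical Marcinkiewicz–Zygmund inequalities and positive quadrature. *Math. Comp.* 70, 2001.

[16] E. Novak. *Deterministic and Stochastic Error Bounds in Numerical Analysis*. Springer, 1988.

[17] R. B. Platte, L. N. Trefethen and A. B. J. Kuijlaars. Impossibility of fast stable approximation of analytic functions from equispaced samples. *SIAM Rev.* 53, 2011.

[18] E. A. Rakhmanov. Bounds for polynomials with a unit discrete norm. *Ann. of Math.* 165, 2007.

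[19] G. Szegő. *Orthogonal Polynomials*. AMS, 4th edition, 1975.

[20] H. Wendland. *Scattered Data Approximation*. Cambridge University Press, 2005.

[21] D. R. Wilhelmsen. A Markov inequality in several dimensions. *J. Approx. Theory* 11, 1974.

[22] M. W. Wilson. Necessary and sufficient conditions for equidistant quadrature formula. *SIAM J. Numer. Anal.* 7, 1970.
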